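# The $C_p$ criterion for adaptive Network Lasso is consistent on every graph exactly from dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Lasso fits a $k$-dimensional regression at each of the $m$ vertices of a graph and fuses adjacent coefficient vectors. Its weights are often taken to be a power $-\delta$ of the distances between least squares estimates. Kirishima, Ohishi, Oda and Yanagihara derived the exact degrees of freedom of this estimator and proposed selecting the tuning parameters by the resulting $C_p$ criterion. We determine when this selection works. For $k\ge3$, its excess loss over the best candidate is $o(m)$ on every graph and for every $\delta$. The excess is $m^{1/2+o(1)}$ if $\delta\le k-2$, and the same rate holds for all $k$ and $\delta$ on graphs of bounded degree. For $k=1$ and $k=2$, the excess can be of order $m$ with only two candidates, although the degrees of freedom are estimated without bias. The main tool is an inequality that bounds the Jacobian of the estimator in terms of the Laplacian of its weights.

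## 1 Introduction

This paper studies model selection for Network Lasso (Hallac *et al.* [5]) when the weights are computed from the data. At each vertex of a simple graph with $m\ge2$ vertices and maximum degree $d\ge1$, consider the model

$$y_j=X_j\beta_j^*+\varepsilon_j\quad(j=1,\dots,m).$$

Here $X_j$ is an $n_j\times k$ matrix of rank $k<n_j$, $n=\sum_jn_j$, and $\varepsilon=(\varepsilon_1',\dots,\varepsilon_m')'\sim N_n(0,\sigma^2I_n)$. Let $b_j$ be the least squares estimate of $\beta_j^*$, and put $z_e=b_j-b_\ell$ for an edge $e=(j,\ell)$. The estimator $\hat\beta$ minimizes

$$\frac12\sum_j\|y_j-X_j\beta_j\|^2+\lambda\sum_{e=(j,\ell)}w_e\|\beta_j-\beta_\ell\|,$$

where each edge is counted once. The weights modelled on adaptive Lasso (Zou [17]) are

$$w_e=\|z_e\|^{-\delta}\quad(\delta\ge0).\tag{1}$$

Write $\hat y_j=X_j\hat\beta_j$ and $\nu=\operatorname{tr}(\partial\hat y'/\partial y)$. Kirishima *et al.* [6] calculated $\nu$, including the term that comes from differentiating the weights. They select $(\delta,\lambda)$ by minimizing

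$$C_p=\frac{\|y-\hat y\|^2}{s^2}+2\nu,\qquad s^2=\frac{\sum_j\|y_j-X_jb_j\|^2}{n-mk},$$

and support this choice by simulation. Their model also allows covariates with a common coefficient. As in their simulations, we omit these.

Define the loss, the risk and the error of the criterion by

$$L=\frac1{\sigma^2}\sum_j\|X_j(\hat\beta_j-\beta_j^*)\|^2,\qquad R=E[L],\qquad \Delta=\frac{s^2C_p-\|\varepsilon\|^2}{\sigma^2}-L.$$

Minimizing $C_p$ is the same as minimizing $L+\Delta$. Unbiasedness says that $E[\Delta]=0$, but successful selection requires $\Delta$ to be small. For $J$ nonrandom candidates $(\delta,\lambda)$, the *regret* is the expected difference between the loss of the selected candidate and the smallest of the $J$ losses. Least squares has risk $mk$, so we call the selection *consistent* if its regret is $o(m)$.

We show that $\Delta$ is controlled by the exponent

$$\kappa=\max\Big\{0,\ 1-\frac{k-2}{\min(\delta,k)}\Big\}\quad(\delta>0),\qquad \kappa=0\quad(\delta=0).\tag{2}$$

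For well-conditioned designs with bounded signal per vertex, we prove $E[\Delta^2]\le Cm^{1+\eta}d^{\kappa}$ for every $\eta>0$, uniformly in the graph and in $\lambda$. For $\delta>0$, we have $\kappa<1$ exactly when $k\ge3$. Together with a counterexample, this gives the following picture.

| Dimension and exponent | Graph | Regret |
|---|---|---|
| all $k$ and $\delta$ | bounded degree | $O(\sqrt J\,m^{1/2+\eta})$ |
| $\delta\le k-2$ | arbitrary | $O(\sqrt J\,m^{1/2+\eta})$ |
| $k\ge3$, all $\delta$ | arbitrary | $O(\sqrt J\,m^{1/2+1/k+\eta})$ |
| $k\in\{1,2\}$, $\delta\in\{0,2k/3\}$ | see Theorem 3 | at least $cm$, with $J=2$ |

The theory of $C_p$ is well developed for linear estimators (Li [7], Tibshirani and Rosset [12], Cauchois *et al.* [4]). The closest result for nonlinear estimators is due to Bellec and Zhang [2]. They derived a second-order Stein formula, which we use, and oracle inequalities for finitely many Lipschitz estimators. These cover fixed weights. With the weights (1), the Lipschitz constant can be of order $m$ or larger, and bounds based on it are then uninformative. Barnhard [1] treats nonlinear spatial shrinkage rules under smoothness conditions imposed on the rules.

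For adaptive penalties, Bernardi *et al.* [3] and Kirishima *et al.* [6] obtained formulas for the degrees of freedom. Sardy [9] observed that the risk estimate of adaptive Lasso is a rough function of the tuning parameters. We know of no earlier regret bound or inconsistency result for Network Lasso with the weights (1).

Section 2 collects notation and three lemmas. Section 3 proves the upper bounds, first for general weights and then for (1). Section 4 gives examples in which selection fails. All proofs are in the Appendix.

## 2 Preliminaries

Put $T=mk+\sigma^{-2}\sum_j\|X_j\beta_j^*\|^2$. In Sections 2 and 3 we assume the following for some constant $c_0$.

**Condition C.** For some $\bar n>0$, all eigenvalues of all the matrices $A_j=X_j'X_j$ lie in $[\bar n/c_0,\bar n]$. Moreover, $T\le c_0m^{c_0}$.

Rescaling $y$ and $X_j$ changes the problem only through $\lambda$, so we take $\sigma=\bar n=1$. Constants $C$ may depend on $k$, $\delta$, $c_0$ and any exponent named in the statement. They never depend on $m$, $\lambda$ or the graph. Let $q=\lceil\log m\rceil$.

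Write $\langle\beta,\tilde\beta\rangle_A=\sum_j\beta_j'A_j\tilde\beta_j$, and set

$$u=b-\beta^*,\qquad h=\hat\beta-\beta^*,\qquad g=1+\max_j\|u_j\|.$$

The $u_j\sim N_k(0,A_j^{-1})$ are independent, $L=\|h\|_A^2$, and the degrees of freedom are $\mathrm{df}=E\langle u,h\rangle_A$. The estimator is the unique minimizer of

$$Q_b(\beta)=\frac12\|b-\beta\|_A^2+\lambda\sum_{e=(j,\ell)}w_e(b)\|\beta_j-\beta_\ell\|.$$

Let $t_e=\|\hat\beta_j-\hat\beta_\ell\|$, and call $e$ *active* if $t_e>0$. Define

$$\Pi_a=\lambda\sum_ew_et_e\|z_e\|^{-a}.$$

Thus $\Pi_0$ is the fitted penalty. The first lemma gives basic moment bounds (see Appendix A.1).

**Lemma 1.** For any weights that are functions of $b$, and any $c\ge0$,
$$k\le R\le4T,\qquad \mathrm{df}\le\sqrt{TR},\qquad E[g^c(\Pi_0+L)]\le Cq^c\sqrt{TR}.$$

For a vertex set $K$, let $\rho(K)$ be the diameter of $\{b_j:j\in K\}$, and let $w(\partial K)$ be the total weight of the edges leaving $K$. The next lemma limits the weight of an active edge (see Appendix A.2).

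**Lemma 2.** There is $C_0\ge1$, depending only on $c_0$, such that for all weights and all $K$,
$$\sum_{j\in K}\|\hat\beta_j-b_j\|^2\le C_0\{|K|\rho(K)^2+\lambda^2w(\partial K)^2\}.\tag{3}$$
Every active edge $e$ inside $K$ satisfies
$$t_e+\lambda w_e\le C_0|K|\{\rho(K)+\lambda w(\partial K)\}.\tag{4}$$

We now recall the formula for $\nu$. The *clusters* are the connected components of the graph of inactive edges. Let $A^\circ$ be block diagonal, with one block $\sum_jA_j$ for each cluster. For an active edge $e=(j,\ell)$, let $B_e$ map the cluster coefficients to their difference across $e$. Put $\theta_e=(\hat\beta_j-\hat\beta_\ell)/t_e$ and $a_e=z_e/\|z_e\|$, and define

$$M=A^\circ+\lambda\sum_{e\text{ active}}\frac{w_e}{t_e}B_e'(I_k-\theta_e\theta_e')B_e,\qquad S_e=B_eM^{-1}B_e'.$$

For the weights (1), Theorem 2 of [6] can be written as

$$\nu=\operatorname{tr}(M^{-1}A^\circ)+\lambda\delta\sum_{e\text{ active}}\|z_e\|^{-\delta-1}\theta_e'S_ea_e.\tag{5}$$

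The following lemma supplies the regularity that we need (see Appendix A.3).

**Lemma 3.** Let $\lambda>0$ and use the weights (1).

1. Formula (5) holds on an open set of full measure, on which $\hat\beta$ is continuously differentiable.
2. If $\delta>0$, every active edge satisfies $t_e+\lambda w_e\le m^C\|z_e\|$. In particular, $\Pi_2\le m^C$.
3. There are smooth bounded weights $\tilde w_e$, with bounded derivatives, that give the same estimator. Near every $b$ at which $e$ is active, $\tilde w_e=w_e$.

## 3 Main result

### 3.1 A bound on the Jacobian for general weights

Let
$$\mathcal L=\sum_j\{\operatorname{tr}(A_j^{-1}\nabla_{b_j}^2)-u_j'\nabla_{b_j}\}$$
be the Ornstein–Uhlenbeck operator associated with the law of $b$. The next theorem is proved in Appendix B.1.

**Theorem 1.** Suppose that the weights are nonnegative, bounded $C^2$ functions of $b$ with bounded first and second derivatives. Then $\hat y$ has a square integrable weak derivative, $E[\nu]=\mathrm{df}$, and
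$$E\Big\|\frac{\partial\hat y'}{\partial y}\Big\|_F^2\le\mathrm{df}+\lambda E\sum_et_e\,\mathcal Lw_e.\tag{6}$$

The right-hand side is linear in the weights and involves neither $M^{-1}$ nor the clusters. This is what makes a bound for arbitrary graphs possible.

### 3.2 Accuracy of the criterion for the adaptive weights

For the weights (1), the main term in (6) is at most $CE[\Pi_2]$. The danger is that the fitted penalty may concentrate on edges with very small $\|z_e\|$. Two lemmas limit this concentration (see Appendices B.2 and B.3).

**Lemma 4.** If $0<\delta<k$ and $0<a<\min(2,k-\delta)$, then $E[\Pi_a]\le Cq^C\sqrt{TR}$.

**Lemma 5.** Let $\delta>0$ and $r=q^{-C_1}d^{-1/\min(\delta,k)}$, where $C_1$ is a sufficiently large constant. Then
$$E\Big[\lambda\sum_{e:\|z_e\|\le r}w_et_e\|z_e\|^{-2}\Big]\le Cq^C\sqrt{TR}.$$

Lemma 4 rests on the superharmonicity of $\|z\|^{-\delta}$ for a fractional Laplacian. This is reminiscent of the use of superharmonic functions by Stein [10], although they serve there to bound a risk. Combining the lemmas gives the main theorem (see Appendix B.4).

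**Theorem 2.** Assume Condition C, and let $\kappa$ be given by (2). For every $\eta>0$, every graph and every $\lambda\ge0$, the weights (1) satisfy
$$E[\Delta^2]\le Cm^\eta d^\kappa\sqrt{TR}.$$
For the weights $(c_1+\|z_e\|^2)^{-\delta/2}$ with fixed $c_1>0$, the bound holds with $\kappa=0$ for all $k$ and $\delta$, and $C$ then also depends on $c_1$.

For example, if $d$ is bounded and $T=O(m)$, then $\Delta=o_P(R)$ as soon as $R\ge m^{1/3+\eta}$. The loss of the selected candidate exceeds the smallest loss by at most $2\max|\Delta|$, and $E\max|\Delta|\le(\sum E\Delta^2)^{1/2}$. This gives an oracle inequality with leading constant one.

**Corollary 1.** Consider $J$ nonrandom candidates $(\delta_i,\lambda_i)$ whose exponents lie in a fixed finite set. Let $\kappa$ be the largest corresponding value of (2), and let $\hat\imath$ minimize $C_p$. Then
$$E[L_{\hat\imath}]-E\big[\min_iL_i\big]\le Cm^\eta d^{\kappa/2}\Big(\sum_{i=1}^J\sqrt{TR_i}\Big)^{1/2}\le C'm^\eta\sqrt{Jd^\kappa T}.$$
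In particular, if $k\ge3$, $T=O(m)$ and $J\le m^c$ with $c<1-2/k$, then the selection is consistent, uniformly over all graphs.

A finite grid of $\lambda$ costs little. For $0<\lambda\le\lambda'$, monotonicity of the subdifferential of the penalty gives $\|\hat\beta_\lambda-\hat\beta_{\lambda'}\|_A\le(\lambda'/\lambda-1)\|b\|_A$. Cover $[m^{-c},m^c]$ by a geometric grid with ratio $1+m^{-1/9}$. For $k\ge3$ and $T=O(m)$, the regret against the best $\lambda$ in the whole interval is then $O(m^{8/9+\eta})$.

## 4 Examples in which selection fails

In this section $\sigma=1$, $A_j=I_k$ and $\|\beta_j^*\|\le1$, so Condition C holds with $T=O(m)$. The first result shows that the requirement $k\ge3$ cannot be removed (see Appendix C.1).

**Theorem 3.** Let $k\in\{1,2\}$ and $\delta=2k/3$. There are $c>0$, connected graphs with $m\to\infty$, and two candidates $(0,\lambda_1)$ and $(\delta,\lambda_2)$ with the following properties.

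1. The first candidate has loss $o_P(m)$.
2. The second has loss at least $cm$ with probability tending to one.
3. The $C_p$ criterion selects the second with probability at least $c$.

Moreover, the second candidate has $E[\Delta^2]\ge cm^{1+\kappa}$, so the exponent in Theorem 2 is sharp in these cases.

A simpler example shows a slightly weaker failure for the usual choice $\delta=1$ (see Appendix C.2).

**Proposition 1.** Let $k=\delta=1$. Join two complete graphs on $N$ vertices, with true coefficients $1$ and $-1$, by $\lfloor N/\log^2N\rfloor$ disjoint edges. The loss is $O_P(1)$ at $\lambda_1=N^{-1}\log^2N$ and of order $N/\log^8N$ at $\lambda_2=\log^{-3}N$. The probability that $C_p$ prefers $\lambda_2$ tends to $1/2$.

Finally, the second term of (5) cannot be dropped in any dimension (see Appendix C.3).

**Proposition 2.** Replace $\nu$ by the first term of (5), or by $k$ times the number of clusters. For every $k$ and every sufficiently large $\delta$, the regret can then be of order $m$ with $d=1$ and $J=2$.

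## 5 Conclusion

The criterion of [6] is consistent for all graphs and all exponents if and only if each vertex carries at least three coefficients. In dimensions one and two it remains accurate on graphs of bounded degree. Adding a constant inside the weights restores accuracy on every graph. Our results keep $k$ fixed and concern finite candidate sets. We have shown that $\kappa$ is sharp only in the cases of Theorem 3.

## A Proofs of results in Section 2

### A.1 Proof of Lemma 1

Differentiating $x\mapsto Q_b(x\hat\beta)$ at $x=1$ gives
$$\Pi_0=\langle b-\hat\beta,\hat\beta\rangle_A=\langle u,\beta^*\rangle_A+\langle u-\beta^*,h\rangle_A-L.\tag{7}$$
Hence $\|\hat\beta\|_A\le\|b\|_A$, $\Pi_0\le\|b\|_A^2$ and $R\le4T$. Since $E\|u-\beta^*\|_A^2=T$ and $E\|u\|_A^2\le T$, the Cauchy–Schwarz inequality bounds $E[\Pi_0]$ and $\mathrm{df}$ by $\sqrt{TR}$.

The penalty is unchanged when the same vector is added at all vertices. So $h$ and $u$ have the same $A$-projection onto this $k$-dimensional subspace, and $R\ge k$.

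Finally, $P(g>q)$ decays faster than any power of $m$, while $g^c(\Pi_0+L)$ has a polynomially bounded second moment. Splitting on $\{g\le q\}$ proves the last bound. ∎

### A.2 Proof of Lemma 2

The optimality conditions are
$$A_j(b_j-\hat\beta_j)=\lambda\sum_\ell w_{j\ell}\theta_{j\ell},\tag{8}$$
where $\theta_{j\ell}=-\theta_{\ell j}$ is a subgradient of the norm at $\hat\beta_j-\hat\beta_\ell$. Move the terms with $\ell\notin K$ to the left. This shows that $(\hat\beta_j)_{j\in K}$ solves the problem on the subgraph $K$ with data $\tilde b_j$, where $\sum_K\|\tilde b_j-b_j\|\le c_0\lambda w(\partial K)$. Comparison with the constant vector $b_{j_0}$, for some $j_0\in K$, gives
$$\sum_K\|\tilde b_j-\hat\beta_j\|^2\le C\{|K|\rho(K)^2+\lambda^2w(\partial K)^2\}.$$
This proves (3) and the bound on $t_e$ in (4).

Let $e=(j,\ell)$ be active, and let $P$ be the projection onto the segment $[\hat\beta_j,\hat\beta_\ell]$. Since $I-P$ is nonexpansive, so is $x\mapsto x-\tau(Px-\hat\beta_j)$ for $0\le\tau\le1$. Apply this map to all coefficients in $K$. Each moves by at most $\tau t_e$, no edge becomes longer, and $e$ becomes shorter by $\tau t_e$. Optimality as $\tau\downarrow0$ gives $\lambda w_e\le\sum_K\|A_i(\tilde b_i-\hat\beta_i)\|$. The Cauchy–Schwarz inequality completes (4). ∎

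### A.3 Proof of Lemma 3

For part 1 we use o-minimality, as Vaiter *et al.* [13] do for fixed penalties. The map $b\mapsto\hat\beta$ is definable in the real exponential field, which is o-minimal [16]. By $C^1$ cell decomposition [14, Chapter 7], there are finitely many open cells, covering almost every $b$, on which $\hat\beta$ is $C^1$ and the active set is constant.

On such a cell write $\hat\beta=G\xi$, where $G$ copies each cluster coefficient to its vertices. Let $A=\bigoplus_jA_j$. Differentiating the stationarity equation for $\xi$, as in [6], gives
$$M\,\mathrm d\xi=G'A\,\mathrm db+\lambda\delta\sum_{e\text{ active}}\|z_e\|^{-\delta-1}B_e'\theta_ea_e'\,\mathrm dz_e.$$
Taking the trace of $\partial\hat\beta/\partial b$ gives (5).

For part 2, consider any weights with $0<w_e\le\|z_e\|^{-\delta}$, and an active edge $e$. Let $K$ be the component containing $e$ among the edges of weight at least $w_e/(2C_0m^3)$. Then $C_0|K|w(\partial K)\le w_e/2$ and $\rho(K)\le m(2C_0m^3/w_e)^{1/\delta}$. By (4),
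$$t_e+\lambda w_e\le m^Cw_e^{-1/\delta}.$$
This proves part 2. It also shows that active edges have $w_e\le\bar w=(m^C/\lambda)^{\delta/(1+\delta)}$.

Part 3 is trivial for $\delta=0$. Otherwise take a smooth nondecreasing function $\chi(x)\le x$ that equals $x$ for $x\le2\bar w$ and is constant for $x\ge4\bar w$. Put $\tilde w_e=\chi(\|z_e\|^{-\delta})$. In the problem with weights $\tilde w$, every edge with $\tilde w_e\ne w_e$ is inactive. Its objective lies below $Q_b$ and equals $Q_b$ at its own minimizer. Hence the two minimizers coincide. ∎

## B Proofs of results in Section 3

Theorem 1 and Lemma 4 come from the same observation. Let $\tilde b$ have the same law as $b$, under any coupling. Strong convexity gives
$$Q_{\tilde b}(\hat\beta(b))\ge\min Q_{\tilde b}+\tfrac12\|\hat\beta(b)-\hat\beta(\tilde b)\|_A^2.$$
Since $E\min Q_{\tilde b}=EQ_b(\hat\beta(b))<\infty$, it follows that
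$$\tfrac12E\|\hat\beta(b)-\hat\beta(\tilde b)\|_A^2\le E\langle b-\tilde b,h\rangle_A+\lambda E\sum_et_e\{w_e(\tilde b)-w_e(b)\}.\tag{9}$$
Here $h$ and $t_e$ are evaluated at $b$.

### B.1 Proof of Theorem 1

Take $\tilde b=\beta^*+e^{-\tau}u+(1-e^{-2\tau})^{1/2}\tilde u$, where $\tilde u$ is an independent copy of $u$. The first term on the right of (9) is $(1-e^{-\tau})\,\mathrm{df}$. By Dynkin's formula and dominated convergence, the right side of (9) divided by $\tau$ tends to the right side of (6) as $\tau\downarrow0$.

Regard $f=A^{1/2}h$ as a function of the standard normal vector $A^{1/2}u$, and let $f=\sum_if_i$ be its Hermite expansion by degree. The left side of (9) equals $\sum_i(1-e^{-i\tau})E\|f_i\|^2$. Hence $\sum_iiE\|f_i\|^2$ is at most the right side of (6).

This sum is finite exactly when $f$ belongs to the Gaussian Sobolev space $W^{1,2}$, and it then equals $E\|\nabla f\|_F^2$ [8, Proposition 1.2.2]. The matrices $\nabla f$ and $\partial\hat y'/\partial y$ have the same trace and Frobenius norm. Stein's identity gives $E[\nu]=\mathrm{df}$. ∎

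### B.2 Proof of Lemma 4

We now use a coupling with isotropic noise. For $0<\tau\le1$, put
$$\tilde b_j=\beta_j^*+(I_k-\tau A_j)^{1/2}u_j+\sqrt\tau\,\zeta_j,$$
with independent standard normal $\zeta_j$. Then $\tilde b$ has the law of $b$, and $E\langle b-\tilde b,h\rangle_A\le\tau\sqrt{TR}$.

Let $\psi(z)=\|z\|^{-\delta}$ and $P_\tau\psi(z)=E\psi(z+\sqrt{2\tau}\,\zeta)$. We have $E[w_e(\tilde b)\mid b]=P_\tau\psi(z_e+v_e)$ for a vector $v_e$ with $\|v_e\|\le2\tau g$. So (9) gives
$$0\le\tau\sqrt{TR}+\lambda E\sum_et_e\{P_\tau\psi(z_e+v_e)-\psi(z_e)\}.\tag{10}$$
We integrate this against $\tau^{-1-a/2}\,\mathrm d\tau$ over $(0,1)$.

First,
$$\int_0^\infty\{\psi(z)-P_\tau\psi(z)\}\tau^{-1-a/2}\,\mathrm d\tau=c_a\|z\|^{-\delta-a},\qquad c_a>0.\tag{11}$$
Indeed, the left side is a positive multiple of the fractional Laplacian of $\psi$ with symbol $\|\xi\|^a$. The Fourier transform of $\|z\|^{-\alpha}$ is a positive multiple of $\|\xi\|^{\alpha-k}$ for $0<\alpha<k$ [11, Chapter V], and $\delta+a<k$. By scaling, the integral of the absolute value in (11) is $C\|z\|^{-\delta-a}$. The part of (11) with $\tau>1$ is at most $C\psi(z)$.

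Second, $\|\nabla P_\tau\psi(x)\|\le C(\|x\|+\sqrt\tau)^{-\delta-1}$, because $\psi$ is locally integrable and homogeneous. On the segment from $z$ to $z+v_e$ we have $\|z\|+\sqrt\tau\le3g(\|x\|+\sqrt\tau)$. Therefore
$$\begin{aligned}\int_0^1|P_\tau\psi(z+v_e)-P_\tau\psi(z)|\,\tau^{-1-a/2}\,\mathrm d\tau&\le Cg^{\delta+2}\|z\|^{-\delta-a/2}\int_0^1\tau^{-1/2-a/4}\,\mathrm d\tau\\&\le\frac{c_a}2\|z\|^{-\delta-a}+Cg^{2\delta+4}\psi(z).\end{aligned}$$

Fubini's theorem applies because $\Pi_a\le\Pi_0+\Pi_2$ is integrable by Lemma 3. Thus (10) yields
$$\frac{c_a}2E[\Pi_a]\le C\sqrt{TR}+CE[g^{2\delta+4}\Pi_0].$$
Lemma 1 finishes the proof. ∎

### B.3 Proof of Lemma 5

Since $\Pi_2\le m^C$ and $TR\ge1$, we may take $m$ large and ignore events whose probability decays faster than every power of $m$. Call an edge *short* if $\|z_e\|\le r_0=q^{-2}d^{-1/k}$. Outside such an event, the following hold for a suitable constant $C_2$.

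- (i) Each component of the graph of short edges has at most $q$ vertices.
- (ii) At each vertex, the edges that are not short have total weight at most $\Lambda=q^{C_2}d^{\max(1,\delta/k)}$.

For (i), the graph contains at most $m(4d)^q$ trees with $q$ edges. The $b_j$ have uniformly bounded densities. Integrating out the leaves one at a time shows that a given tree consists of short edges with probability at most $(Cr_0^k)^q$. The union bound is $m(C/q^2)^q$.

For (ii), condition on $b_j$. The summands are then independent and at most $r_0^{-\delta}$, and each has mean at most $Cq\max(1,r_0^{k-\delta})$. Chernoff's inequality bounds the failure probability by $me^{-q^2}$.

Assume (i) and (ii), and let $e$ be active with $\|z_e\|\le r$. Let $K$ be the component containing $e$ among the edges of weight at least $w_e/(4C_0q^3)$. These edges have length at most $(4C_0q^3)^{1/\delta}\|z_e\|$, so they are short if $C_1$ is large. Hence $|K|\le q$, and at most $q^2$ short edges leave $K$. Since $w_e\ge q^{C_1\delta}d^{\max(1,\delta/k)}$, for large $C_1$ we obtain
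$$w(\partial K)\le\frac{w_e}{4C_0q}+q\Lambda\le\frac{w_e}{2C_0q}.$$
Now (4) gives $t_e+\lambda w_e\le q^{C_3}\|z_e\|$, with $C_3$ independent of $C_1$. There are at most $mq$ short edges, so the sum in the lemma is at most $mq^{2C_3+1}$.

The existence of such an edge also forces $\lambda\le q^{C_3}r^{1+\delta}\le1/(q^2\Lambda)$, again for large $C_1$. For larger $\lambda$ the sum therefore vanishes under (i) and (ii).

If $\lambda\le1/(q^2\Lambda)$, apply (3) to each component in (i). This gives $\|\hat\beta-b\|_A^2\le2C_0m/q^2$. Since $\|u\|_A^2\sim\chi^2_{mk}$, we get $R\ge mk/4$ for large $m$. Thus $m\le2\sqrt{TR}$, and the lemma follows. ∎

### B.4 Proof of Theorem 2

We have
$$\Delta/2=s^2(\nu-\langle u,h\rangle_A)+(s^2-1)\langle u,h\rangle_A.$$
The variable $s^2$ is independent of $b$, with mean one and variance $2/(n-mk)\le2/m$. Also $\langle u,h\rangle_A^2\le mg^2L$.

For standard normal $x$ and $f\in W^{1,2}$, Theorem 2.1 of [2] gives
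$$E(x'f-\operatorname{div}f)^2\le E\|f\|^2+E\|\nabla f\|_F^2.$$
Apply this and Theorem 1, using the weights $\tilde w$ of Lemma 3 when $\lambda>0$. With Lemma 1 we obtain
$$E[\Delta^2]\le C\sqrt{TR}+C\lambda E\sum_et_e|\mathcal Lw_e|.$$
The last term vanishes if $\lambda=0$ or $\delta=0$. For the weights $(c_1+\|z_e\|^2)^{-\delta/2}$, Theorem 1 applies directly and $|\mathcal Lw_e|\le Cgw_e$, so Lemma 1 suffices.

For (1), we have $|\mathcal Lw_e|\le Cw_e(\|z_e\|^{-2}+g^2)$. It remains to bound $E[\Pi_2]$. By Lemma 5, for $0\le a<2$,
$$E[\Pi_2]\le r^{a-2}E[\Pi_a]+Cq^C\sqrt{TR}.$$
If $\delta\ge k$, take $a=0$ and use Lemma 1. If $\delta<k$, take $a$ close to $\min(2,k-\delta)$ and use Lemma 4. In both cases $r^{a-2}\le q^Cd^{\kappa+\eta/2}$. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 3

Fix a small $\alpha>0$ and a unit vector $\mu$, and let $D\to\infty$. The constants $c,C$ below do not depend on $\alpha$. "With high probability" means with probability tending to one.

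Take two complete graphs $K_\pm$ on $N=\lceil D/\alpha\rceil$ vertices each, with true coefficients $\pm\mu$. Fix subsets $I_\pm\subset K_\pm$ of size $D$. Add $H=\lceil\alpha D^{3/4}\rceil$ *connectors*, each with true coefficient $0$ and neighbourhood $I_+\cup I_-$. Put
$$\lambda_1=D^{-7/8},\qquad\lambda=\lambda_2=D^{-3/4},\qquad F=\lambda D=D^{1/4},\qquad\Gamma=FD^{1/\delta}\ge D.$$
We will show that, with probability bounded away from zero, a single connector edge makes $\nu\le-c\Gamma$.

**Step 0: estimates for the weights.** Let $F_v^\pm=\lambda\sum_{i\in I_\pm}w_{vi}$. Define $W_\pm$ by $E[F_v^\pm\mid b_v=x]=FW_\pm(x)$, and put $G=W_+-W_-$. Writing $\|z\|^{-\delta}$ as a mixture of Gaussian kernels gives $W_\pm(x)=\varphi(\|x\mp\mu\|^2)$, where
$$\varphi(y)=c\int_0^\infty(1+2t)^{-k/2}e^{-yt/(1+2t)}t^{\delta/2-1}\,\mathrm dt.$$
So $W_\pm$ is Lipschitz and $W_\pm(x)\le C(1+\|x\|)^{-\delta}$. Also $-\varphi'(y)\ge c(1+y)^{-\delta/2-1}$. Hence $G(x)$ has the sign of $\mu'x$, and
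$$|G(x)|\ge c|\mu'x|(1+\|x\|)^{-\delta-2}.\tag{12}$$

Since $k/\delta=3/2$, each weight has density at most $Cy^{-5/2}$, given either endpoint. The von Bahr–Esseen inequality [15] states that $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ for independent centred variables and $1\le p\le2$. It gives
$$E\big[|F_v^\pm-FW_\pm(b_v)|^{7/5}\mid b_v\big]\le C\lambda^{7/5}D=CD^{-1/20}.\tag{13}$$
This remains true when one summand of $F_v^\pm$ is omitted.

Finally, $\delta+1>k$. For any $n_0$ fixed edges, truncation and a first moment bound give
$$\sum\|z_e\|^{-\delta-1}=O_P(n_0^{2/3+1/k}).\tag{14}$$
This also holds uniformly when we condition on a common endpoint.

**Step 1: both complete graphs are fused.** Minimize $Q_b$ subject to $\beta_i=\xi_\pm$ on $K_\pm$. Let $\bar b_\pm$ be the averages over $K_\pm$. The solution satisfies
$$N(\xi_\pm-\bar b_\pm)=\sum_v\phi_v^\pm,\qquad b_v-\beta_v=\phi_v^++\phi_v^-,$$
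where $\phi_v^\pm/F_v^\pm$ is a subgradient of the norm at $\beta_v-\xi_\pm$. By (13), $\|\xi_\pm-\bar b_\pm\|\le CHF/N\le C\alpha^2$ with high probability. The point $\beta_v$ lies in the convex hull of $b_v,\xi_+,\xi_-$, so $\|b_v-\beta_v\|\le\ell_v:=\|b_v\|+2$.

Distribute $\phi_v^\pm$ over the edges $(v,i)$, $i\in I_\pm$, in proportion to their weights. Each share has norm at most $\min(\lambda w_{vi},F_v^\mp+\ell_v)$. Call a connector edge *heavy* if its weight exceeds $D/\log^3D$. With high probability the following hold.

- The other connector edges at each $i$ have total weight at most $D/\log D$, by Chernoff's inequality.
- No $i$ has two heavy edges. The union bound is $DH^2D^{-3}\log^CD\to0$.
- For each heavy edge $(v,i)$ with $i\in I_\pm$, we have $F_v^\mp\le FW_\mp(b_v)+F/\log D$. By (13), the union bound is $HD\cdot D^{-3/2}F^{-7/5}\log^CD\to0$.

Put $\omega_i=(1+\|b_i\|)^{-\delta}$, so that $w_{il}\ge\omega_i\omega_l$. With high probability, $\min_i\omega_i\ge c(\log D)^{-2/3}$ and $\Omega_\pm=\sum_{K_\pm}\omega_i\ge cN$. A heavy edge has $\|b_v-b_i\|\le1$, and hence $W_\mp(b_v)\le C\omega_i$.

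For $i\in K_\pm$, let $\pi_i$ be $b_i-\xi_\pm$ plus the shares received by $i$. These vectors sum to zero over $K_\pm$, and the preceding bounds give $\|\pi_i\|\le CF\omega_i$. The antisymmetric flow
$$f_{il}=(\pi_i\omega_l-\pi_l\omega_i)/\Omega_\pm$$
has $\sum_lf_{il}=\pi_i$ and $\|f_{il}\|\le C\alpha\lambda w_{il}$. For small $\alpha$ this verifies (8). So the constrained minimizer equals $\hat\beta$ with high probability.

For the candidate $(0,\lambda_1)$, the same construction has $\|\xi_\pm-\bar b_\pm\|\le H\lambda_1D/N\to0$ and $\max_i\|\pi_i\|=O_P(\sqrt{\log D})$. The flow $(\pi_i-\pi_l)/N$ verifies (8). This candidate therefore has loss $o_P(D)$. Its $\nu$ is nonnegative, so
$$s^2C_p(0,\lambda_1)\ge\|\varepsilon\|^2-o_P(D).\tag{15}$$

**Step 2: loss of the second candidate.** With high probability $F_v^\pm\ge cF\omega_v$ for all $v$, and so
$$\Pi_0\ge\|\xi_+-\xi_-\|\sum_v\min(F_v^+,F_v^-)\ge c\alpha D.$$
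On the other hand, (7) gives $\Pi_0\le CN\max_\pm\|\xi_\pm-\bar b_\pm\|+o_P(D)$. Hence this maximum lies between $c\alpha^2$ and $C\alpha^2$. With high probability, therefore,
$$L\ge c\alpha^4N,\qquad\|y-\hat y\|^2\le\|\varepsilon\|^2+C\alpha^3D.\tag{16}$$

**Step 3: ordinary contributions to $\nu$.** The first term of (5) is at most $k(H+2)=o(\Gamma)$. Call a connector *free* if $\hat\beta_v\notin\{\xi_+,\xi_-\}$. Since $M\succeq A^\circ$, an active edge of a connector that is not free has $\|S_e\|\le2/N$. By (14), all such edges together contribute $O_P(\lambda N^{-1}(HD)^{2/3+1/k})=o_P(\Gamma)$.

A free connector has $\|\phi_v^\pm\|=F_v^\pm$, so $|F_v^+-F_v^-|\le\ell_v$. Its edges have $\|S_e\|\le1+1/N$. Their total contribution is at most $2\delta U_v$ in absolute value, where
$$U_v=\mathbf 1\{|F_v^+-F_v^-|\le\ell_v\}\,\lambda\sum_i\|z_{vi}\|^{-\delta-1}.$$

Put $\gamma=3/2-1/\delta\in\{0,3/4\}$. Fix $i$, and let $Z$ be $F_v^+-F_v^-$ with the term for $i$ omitted. Given $b_v$ and $Z$, the variable $\lambda w_{vi}$ has density at most $C\lambda^{3/2}y^{-5/2}$. So the $i$-th term of $U_v$ has conditional mean at most
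$$C\lambda^\gamma\int_{y>0,\ |y-|Z||\le\ell_v}y^{-\gamma}\,\mathrm dy\le C\lambda^\gamma\ell_v(1+|Z|)^{-\gamma}.$$
Now $F|G(b_v)|\le(1+|Z|)(1+|Z-FG(b_v)|)$. Using (13) and then (12), we obtain
$$H\,E[U_v]\le CHD(\lambda/F)^\gamma E[\ell_v|G(b_v)|^{-\gamma}]\le C\alpha\Gamma.\tag{17}$$

**Step 4: one exceptional edge.** For $i\in I_+$, let $\mathcal B_{vi}$ be the event that
$$\|b_v+\mu/4\|\le\tfrac18,\qquad|\lambda w_{vi}+FG(b_v)|\le\tfrac1{16},\qquad\|a_{vi}-\mu\|\le\tfrac14,\tag{18}$$
and that, with $Z$ as in Step 3,
$$|Z-FG(b_v)|\le\tfrac1{16},\qquad\lambda\sum_{l\ne i}\|z_{vl}\|^{-\delta-1}\le\Gamma/\log D.\tag{19}$$
On the ball in (18) we have $-C\le G\le-c$. So on $\mathcal B_{vi}$,
$$w_{vi}\asymp D,\qquad\lambda\|z_{vi}\|^{-\delta-1}\asymp\Gamma.$$
In particular, for large $D$ these events are disjoint in $i$. Let $\mathcal B_v$ be their union.

Given $b_v$ in the ball, (18) confines $b_i$ to a fixed fraction of a shell of volume $\asymp\lambda^{-1}D^{-5/2}=D^{-7/4}$. By (13) and (14), (19) then holds with conditional probability tending to one. Hence $P(\mathcal B_v)\ge cD^{-3/4}$.

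Let $\mathcal C$ denote the data on $K_+\cup K_-$. Under (18), $F|G(b_v)-G(b_i)|\le CFD^{-1/\delta}\to0$. Thus, given $b_i$, the point $b_v$ is confined to a shell of volume at most $CD^{-7/4}$. It follows that $P(\mathcal B_v\mid\mathcal C)\le CD^{-3/4}$ always.

Combine these two bounds with Markov's inequality applied to (17). With probability at least $c$, the data $\mathcal C$ satisfy
$$c\alpha\le H\,P(\mathcal B_v\mid\mathcal C)\le C\alpha,\qquad H\,E[U_v\mid\mathcal C]\le C\alpha\Gamma.$$
Given $\mathcal C$, the pairs $(\mathbf 1_{\mathcal B_v},U_v)$ are independent and identically distributed. Let $\mathcal B$ be the event that $\mathcal B_v$ occurs for exactly one $v$, and that $\sum_{v'\ne v}U_{v'}\le\sqrt\alpha\,\Gamma$. Summing over $v$ gives
$$P(\mathcal B)\ge c\alpha(1-C\alpha-C\sqrt\alpha),$$
which is positive for small $\alpha$.

**Step 5: its contribution is negative.** Work on $\mathcal B$ and on the events of high probability above. Let $e=(v,i)$ be the exceptional edge. We have $|F_v^+-F_v^-|\le1/8$ and $F_v^\pm\asymp F$. The vector $\hat\beta_v$ minimizes
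$$\tfrac12\|b_v-\beta\|^2+F_v^+\|\beta-\xi_+\|+F_v^-\|\beta-\xi_-\|.$$
Since $F\to\infty$, compactness shows that it is within $o(1)$ of the minimizer over the segment $[\xi_-,\xi_+]$. On this segment the last two terms form a linear function of slope at most $1/8$. Therefore $\|\hat\beta_v\|\le3/8+1/8+C\alpha^2+o(1)$.

So $v$ is free and at distance at least $1/4$ from both $\xi_\pm$. Let $\theta^\pm$ be the unit vector along $\hat\beta_v-\xi_\pm$. Then $\theta_e=\theta^+$ and $\|\theta^++\mu\|\le C\alpha^2+o(1)$. The equation $F_v^+\theta^++F_v^-\theta^-=b_v-\hat\beta_v$ gives $\|\theta^++\theta^-\|\le C/F$.

Let $x$ equal $\theta^+$ on the cluster $\{v\}$ and zero elsewhere. Then $\theta_e'B_ex=1$ and $x'Mx\le1+C/F$. The Cauchy–Schwarz inequality gives $\theta_e'S_e\theta_e\ge1-o(1)$. Consequently
$$\theta_e'S_ea_e\le-\theta_e'S_e\theta_e+\|S_e\|\,\|a_e+\theta_e\|\le-\tfrac12.$$

Inserting all contributions into (5), we get $\nu\le-c\Gamma+2\delta\sqrt\alpha\,\Gamma+o(\Gamma)$. Also $s^2\to1$ in probability. For small $\alpha$, (16) now gives
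$$s^2C_p(\delta,\lambda_2)\le\|\varepsilon\|^2-c\Gamma$$
with probability bounded away from zero. By (15), the second candidate is then selected. On the same event $\Delta\le-c\Gamma$, and $\Gamma^2=D^{1/2+3/k}=D^{1+\kappa}$. Since $m\asymp D$ for fixed $\alpha$, the theorem follows. ∎

### C.2 Proof of Proposition 1

Let $n_0=\lfloor N/\log^2N\rfloor$. On the joining edges, the $z_e$ are independent $N(2,2)$ variables. The classical limit theorems for heavy-tailed sums give three facts:

- $W=\sum|z_e|^{-1}$, divided by $n_0\log n_0$, tends in probability to a positive constant.
- $\max|z_e|^{-1}=O_P(n_0)$.
- $Y=n_0^{-2}\sum\operatorname{sign}(z_e)z_e^{-2}$ converges in law to a nondegenerate symmetric stable variable of index $1/2$.

For both values of $\lambda$, fusing each complete graph gives $\xi_\pm=\bar b_\pm\mp\lambda W/N$. In the notation of Step 1 above, $\max|\pi_i|=O_P(\sqrt{\log N}+\lambda n_0)$. All weights are at least $c/\sqrt{\log N}$ with high probability. So the flow $(\pi_i-\pi_l)/N$ verifies (8), and the claims about the losses follow.

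By (5), $\nu=2+2\lambda n_0^2Y/N$. Up to a term common to both candidates,
$$s^2C_p=2\lambda^2W^2/N+4s^2\lambda n_0^2Y/N.$$
The value at $\lambda_2$ minus the value at $\lambda_1$ is $(4Y+o_P(1))N/\log^7N$. This is negative with probability tending to $1/2$. ∎

### C.3 Proof of Proposition 2

Take $m/2$ disjoint edges and $\beta^*=0$. On each edge, $x=z_e/\sqrt2$ is standard normal. Its fitted value is $x\{1-(\tau/\|x\|)^{1+\delta}\}_+$, where $\tau$ is an increasing function of $\lambda$.

Compare $\tau=\sqrt{2k}$ with $\tau=m$. The second choice fuses every edge with high probability. The loss of the first is larger by an amount of order $m$. With the cluster count in place of $\nu$, the first criterion minus the second, divided by $m/2$, converges in probability to
$$E\Big[\big\{\|x\|^2(2k/\|x\|^2)^{1+\delta}-\|x\|^2+2k\big\}\mathbf 1\{\|x\|^2>2k\}\Big].$$
This is negative for large $\delta$, so the first candidate is selected with high probability. The first term of (5) is at most $k$ times the cluster count, with equality when all edges are fused. It therefore leads to the same choice. ∎
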